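\documentclass[twoside,12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,cite}
\newcommand{\subj}[1]{\par\noindent{\bf AMS Subject Classifications: }#1.}
\newcommand{\keyw}[1]{\par\noindent{\bf Keywords: }#1.}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Le}{\mathfrak{e}}
\newcommand{\Lg}{\mathfrak{g}}
\newcommand{\Lh}{\mathfrak{h}}
\newcommand{\Li}{\mathfrak{i}}
\newcommand{\Ln}{\mathfrak{n}}
\newcommand{\Lr}{\mathfrak{r}}
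\newcommand{\so}{\mathfrak{so}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\Large\bf A Converse of Noether's Theorem on Time Scales,\\
with an Octonionic Exception, for Analytic Potentials\\
with Simple Nonzero Hessian Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We classify the $C^1$ functions of time, state and costate that are conserved, on every time scale, along the extremals of $\int(\frac12|u|^2-V(x))\Delta t$ with $x^\Delta=u\in\R^n$. The dimension is arbitrary. The potential is assumed real analytic, with a Hessian that has $n$ distinct nonzero eigenvalues at some point. Near generic points, every such law is a function of the Noether integrals of Euclidean symmetries and of quadratic integrals attached to the octonionic Hopf fibration. In this class, Noether's theorem without transformation of time therefore gives all conservation laws when $n\le15$. For every $n\ge16$ the class contains a problem with a strictly convex quartic cost, no continuous Euclidean symmetry, and a nonconstant conservation law.
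\end{abstract}

\subj{49K05, 39A12, 70H33, 53C29}

\keyw{Time scales, optimal control, conservation laws, holonomy, Hopf fibration}

\section{Introduction}

Noether's theorem \cite{noether} produces a conserved quantity from each continuous symmetry of a variational problem. Does it produce all of them? In continuous time it does, provided the transformations may depend on the velocities \cite{sarlet}. However, such symmetries are as hard to find as the integrals themselves, so this converse does not list the integrals of a given problem. The point symmetries, which are easy to find, already miss the separate energies of two uncoupled nonlinear oscillators.

The calculus on time scales \cite{hilger,bohner} treats differential and difference equations together, and a Noether theorem in this calculus is meant to give laws that hold on every time scale. Such theorems were formulated by Bartosiewicz and Torres \cite{BT} for the calculus of variations, and by Malinowska and Sidi Ammi \cite{MS} for optimal control, with gauge terms and transformations that depend on the control. The versions that transform time have been disputed \cite{anerot,comment}, and the Hamiltonian of an autonomous problem is in fact not conserved (Example~\ref{ex:energy}). This raises the question of what the conservation laws on time scales are, and whether anything lies beyond the point symmetries that leave time fixed.

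We answer this question in every dimension $n$ for the Lagrangians $\frac12|u|^2-V(x)$, assuming that $V$ is analytic and that its Hessian has distinct nonzero eigenvalues at some point. There is exactly one further source of laws: the potential may be constant on the fibres of the octonionic Hopf map in sixteen of the variables. Near generic points, every law is a function of the Noether integrals and of the quadratic integrals that arise in this way (Theorem~\ref{thm:main}). For these problems the Noether integrals thus suffice up to dimension $15$, and this bound is sharp (Example~\ref{ex:sharp}).

On a discrete time scale the extremals are orbits of the symplectic Euler method. The obstruction to exact conservation of energy by symplectic methods is due to Ge and Marsden \cite{ge}. It is well known that splitting methods preserve each function that commutes with both parts of the Hamiltonian \cite{hairer,laskar}, and the Lie algebra generated by the kinetic and potential energies is studied in \cite{mclachlan}. In continuous time the octonionic integral is known as the squared isospin in the reduction by the third Hopf map \cite{yeghikyan}. Our contribution is the classification. Its proof turns conservation laws into holonomy invariants of a connection defined by the eigenvectors of the Hessian. The sphere $S^7$ then appears much as it does in the theorem of Cartan and Schouten on absolute parallelisms \cite{CS}.

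\section{Preliminaries}

For the time scale calculus we refer to \cite{bohner}. A time scale $\T$ is a nonempty closed subset of $\R$. We write $\sigma$ and $\rho$ for its jump operators, $\mu(t)=\sigma(t)-t$ for the graininess, and $f^\Delta$ for the delta derivative, so that $f^\sigma=f+\mu f^\Delta$.

Let $D\subset\R^n$ be open and connected, and let $V:D\to\R$ be real analytic. We consider the problem
\begin{equation}\label{problem}
\int_a^b\Bigl(\tfrac12|u(t)|^2-V(x(t))\Bigr)\Delta t\longrightarrow\min,\qquad x^\Delta(t)=u(t).
\end{equation}
It has no abnormal extremals. With $p$ denoting minus the normalized adjoint variable, the weak maximum principle \cite{HZ} gives
\begin{equation}\label{extremal}
x^\Delta=p^\sigma,\qquad p^\Delta=-\nabla V(x).
\end{equation}
Solutions of \eqref{extremal} are called extremals. They cross a gap of length $h$ by the map
\[
\Phi_h(x,p)=\bigl(x+hp-h^2\nabla V(x),\;p-h\nabla V(x)\bigr).
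\]

\begin{definition}
A $C^1$ function $F(t,x,p)$ on an open subset of $\R\times D\times\R^n$ is a \emph{conservation law} of \eqref{problem} if, on every time scale, it is constant along every extremal whose graph lies in its domain.
\end{definition}

\begin{remark}
Nothing is gained by admitting $C^1$ expressions $\tilde F(t,x,p,\mu(t),t-\rho(t))$. Suppose such an expression is conserved on all time scales, and attach short intervals to both ends of a given one. By continuity, $F=\tilde F(\cdot,0,0)$ has equal values at the two ends. So $F$ is a conservation law, and it agrees with $\tilde F$ between the ends.
\end{remark}

We put $T=\frac12|p|^2$, $H=T+V$ and $\{f,g\}=\ip{f_x}{g_p}-\ip{f_p}{g_x}$. The converse theorem uses the following hypothesis.
\begin{description}
\item[$(S)$] At some point of $D$ the Hessian $V''$ has $n$ distinct nonzero eigenvalues.
\end{description}
By analyticity, such points then form an open dense subset of $D$.

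We need four known results.

\begin{theorem}[See {\cite[Chapters II and III]{KN}}]\label{thm:hol}
Consider an analytic linear connection on a vector bundle over a simply connected manifold. Its holonomy algebra at $x$ is spanned by the parallel translates to $x$ of the curvature operators. It is also spanned by the values at $x$ of the curvature operators and their iterated covariant derivatives. Its invariant subspaces and tensors are the values at $x$ of the parallel subbundles and tensors.
\end{theorem}

\begin{theorem}[See \cite{gabber,kashiwara}]\label{thm:finite}
Consider a linear analytic system $\sum_jA_j\partial_jZ+A_0Z=0$ near a point. Let $\xi_1,\dots,\xi_m$ be analytic vector fields which, with their iterated brackets, span the tangent space. Suppose that, at all nearby complex points, they are annihilated by each complex covector $\alpha$ for which $\sum_j\alpha_jA_j$ is not injective. Then the germs of analytic solutions form a finite-dimensional space.
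\end{theorem}

This is a form of the involutivity of characteristics. The ideal of the characteristic variety of the associated $\mathcal D$-module contains the functions $\alpha(\xi_i)$ and is closed under Poisson brackets. The variety therefore lies in the zero section, and the module is a flat vector bundle of finite rank.

\begin{theorem}[See \cite{nagy,OR}]\label{thm:skew}
Let $\Lr$ be a proper subalgebra of $\so(k)$ acting irreducibly on $\R^k$. Then the $3$-forms $\theta$ with $\theta(a,\cdot,\cdot)\in\Lr$ for all $a\in\R^k$ form a space of dimension at most one.
\end{theorem}

\begin{theorem}[See \cite{bott,kervaire} and \cite{escobales,ranjan}]\label{thm:spheres}
The sphere $S^k$, $k\ge1$, is parallelizable only for $k=1,3,7$. If $m>8$, a Riemannian submersion from the round sphere $S^{m-1}$ whose fibres are great $7$-spheres has $m=16$ and is congruent to the octonionic Hopf fibration.
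\end{theorem}

\section{Conservation Laws with and without Point Symmetries}

\begin{definition}
Let $\Lg$ be the Lie algebra of Killing fields $\kappa$ of $\R^n$ for which $\ip{\nabla V}{\kappa}$ is a constant $c_\kappa$ on $D$. The \emph{Noether integral} of $\kappa\in\Lg$ is
\[
J_\kappa(t,x,p)=\ip{p}{\kappa(x)}+c_\kappa t .
\]
\end{definition}

Up to sign, this is the quantity of \cite[Theorem~3.4]{MS} for the flow of $\kappa$, with parameter $s$ and gauge term $-c_\kappa st$.

Let $o_1=1,o_2,\dots,o_8$ be an orthonormal basis of the octonions $\mathbb O$. On $\R^{16}=\mathbb O^2$ put
\[
P_0(a,b)=(a,-b),\qquad P_i(a,b)=(o_ib,\bar o_ia),\quad 1\le i\le8 .
\]
These are anticommuting symmetric involutions, and they generate the algebra of all $16\times16$ matrices. The octonionic Hopf map is
\[
\pi(z)=\bigl(\ip{P_iz}{z}\bigr)_{i=0}^8=(|a|^2-|b|^2,\,2a\bar b),\qquad z=(a,b).
\]
Its fibre through $z\ne0$ is a $7$-sphere centred at the origin. The vectors $P_iz$ form an orthogonal basis of the normal space of this fibre, which contains $z$. A Killing field tangent to all fibres commutes with every $P_i$, and so it is zero.

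\begin{definition}
Let $z$ denote sixteen of the coordinates of a Cartesian coordinate system in $\R^n$, and let $w$ denote the corresponding components of $p$. If $\nabla_zV$ is normal to the fibres of $\pi$ throughout $D$, then
\[
K(x,p)=|z|^2|w|^2-\sum_{i=0}^8\ip{P_iz}{w}^2
\]
is called a \emph{Hopf integral} of $V$.
\end{definition}

Thus $K$ is $|z|^2$ times the squared length of the projection of $p$ onto the tangent space of the fibre.

\begin{theorem}\label{thm:direct}
Noether integrals and Hopf integrals are conservation laws of \eqref{problem}.
\end{theorem}

\begin{proof}
Both kinds of function satisfy, for all $s\in\R$,
\[
F(t,x+sp,p)=F(t,x,p),\qquad F(t+s,x,p-s\nabla V(x))=F(t,x,p).
\]
For $J_\kappa$ this is immediate. The function $K$ is unchanged when a vector normal to the fibre is added to $w$. This gives the second identity. It also gives the first, because $z$ is normal to the fibre and $K$ is symmetric in $z$ and $w$.

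Hence the delta derivative of $F$ along an extremal vanishes, by the formula for $\Phi_h$ at right-scattered points and by the chain rule at right-dense points.
\end{proof}

\begin{example}\label{ex:energy}
Take $n=1$, $V=-x^2/2$ and $\T=\mathbb Z$. The sequence $x=0,1,3,8,\dots$ is an extremal, with controls $u=1,2,5,\dots$. The quantity $u^2/2+V(x)$ takes the values $\frac12,\frac32,8,\dots$. So the constancy of the Hamiltonian derived from \cite[Theorem~4.2]{MS} does not hold on general time scales; compare \cite{anerot}.
\end{example}

\section{The Converse of Noether's Theorem}

\begin{theorem}\label{thm:main}
Let $V$ be real analytic and satisfy $(S)$. Let $J_1,\dots,J_l$ be the Noether integrals of a basis of $\Lg$. Then $V$ has finitely many Hopf integrals $K_1,\dots,K_s$, and these $l+s$ functions are functionally independent. There is an open dense set $\mathcal U\subset D\times\R^n$ such that every conservation law of \eqref{problem} has the form
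\[
F=\Psi(J_1,\dots,J_l,K_1,\dots,K_s),\qquad \Psi\in C^1,
\]
near each point of its domain that lies in $\R\times\mathcal U$.

In particular, all conservation laws are functions of Noether integrals in this sense if and only if $V$ has no Hopf integral. This is always the case for $n\le15$.
\end{theorem}

The proof is divided into seven lemmas. We work in a simply connected neighbourhood $B$ of a point as in $(S)$, and shrink it when necessary; leaves of foliations are local leaves. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $V''$, and let $e_1,\dots,e_n$ be a corresponding analytic orthonormal frame of eigenvectors. Put
\[
\lambda_{ij}=\lambda_i-\lambda_j,\qquad p_i=\ip{p}{e_i},\qquad v_i=\ip{\nabla V}{e_i}.
\]

\begin{lemma}\label{lem:reduce}
A conservation law $F$ satisfies $F_t+\{F,H\}=0$. Over $B$ it Poisson commutes with all $p_i$, $\lambda_i$ and $v_i$.
\end{lemma}

\begin{proof}
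Two-point time scales give $F(t+h,\Phi_h(x,p))=F(t,x,p)$ for small $h>0$. The family $\Phi_h$ is the flow of the $h$-dependent Hamiltonian $T+V(x-hp)$. Differentiation in $h$ therefore gives
\[
F_t+\{F,\,T+V(x-hp)\}=0
\]
at each point of the domain, for all small $h>0$. Expanding in $h$, we obtain $F_t+\{F,H\}=0$ and $\{F,V_k\}=0$ for $k\ge1$, where $V_0=V$ and $V_k=\{V_{k-1},T\}$.

Let $\mathfrak L$ be the Poisson Lie algebra generated by $T$ and $V$. The analytic vector fields that annihilate a $C^1$ function form a Lie algebra, as one sees by differentiating in the sense of distributions. Hence
\[
\mathfrak C=\{A\in\mathfrak L:\ \{F,\operatorname{ad}_T^kA\}=0\text{ for all }k\ge0\}
\]
is a subalgebra. It is stable under $\operatorname{ad}_T$ and contains the $V_k$, $k\ge1$. By $F_t+\{F,H\}=0$ and the Leibniz rule it is also stable under $\operatorname{ad}_H$. So $\mathfrak C$ is an ideal containing $\{V,T\}$, and $F$ commutes with $[\mathfrak L,\mathfrak L]$.

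Let $V^\tau$ be the local analytic solution of $\partial_\tau V^\tau+\frac12|\nabla V^\tau|^2=0$ with $V^0=V$. Since $\ip{\nabla f}{\nabla g}=\{f,\{g,T\}\}$, its Taylor coefficients in $\tau$ lie in $\mathfrak L$. The flow of the field $\nabla V^\tau$ is $x\mapsto x+\tau\nabla V(x)$. So the flow of the Hamiltonian $\{V^\tau,T\}=\ip{p}{\nabla V^\tau}$ is
\[
(x,p)\mapsto\bigl(x+\tau\nabla V(x),\,(I+\tau V''(x))^{-1}p\bigr).
\]
Compose $T$ with this flow. The Taylor coefficients of positive order in $\tau$ are sums of iterated brackets of elements of $\mathfrak L$. Thus $[\mathfrak L,\mathfrak L]$ contains
\[
m_k=\ip{(V'')^kp}{p}=\sum_i\lambda_i^kp_i^2,\qquad k\ge1 .
\]
The $\lambda_i$ are distinct and nonzero. Where all $p_i\ne0$, the map $(\lambda_i,p_i)_i\mapsto(m_1,\dots,m_{2n})$ is therefore a local diffeomorphism, by the confluent Vandermonde determinant. So $F$ commutes with $\lambda_i$ and $p_i$ there, and everywhere over $B$ by continuity.

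Finally, $|\nabla V|^2\in[\mathfrak L,\mathfrak L]$ and $\{|\nabla V|^2,p_i\}=2\lambda_iv_i$.
\end{proof}

From now on we identify a vector field $Z=\sum Z^ie_i$ with the function $(Z^i):B\to\R^n$. Its differential $dZ$ is then a field of endomorphisms, and
\[
[Y,Z]=c(Y,Z)+dZ(Y)-dY(Z),\qquad c(e_i,e_j)=[e_i,e_j]=\sum_kc_{ij}^ke_k .
\]
For $a\in\R^n$ let $e_a=\sum a_ie_i$. Let $\Le$ be the real Lie algebra generated by the $e_i$.

Define a connection by $\mathsf D_Z\xi=[Z,\xi]+dZ(\xi)$. Since $\mathsf D_{e_i}$ is the Lie derivative along $e_i$, a tensor or distribution is parallel exactly when $\Le$ preserves it. In particular, if a field in $\Le$ is tangent at one point to a leaf of a parallel foliation, it is tangent to the whole leaf. The curvature $R$ of $\mathsf D$ satisfies
\[
R(e_i,e_j)=-d[e_i,e_j],\qquad d[e_i,Z]=\mathsf D_{e_i}(dZ)-R(e_i,Z).
\]
By induction and Theorem~\ref{thm:hol}, the holonomy algebra at $x$ is
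\[
\Li_x=\{dZ_x:\ Z\in\Le\}.
\]
Replacing $Z$ by $Z-e_{Z(x)}$, we see that $\Li_x$ consists of the linear parts of the fields in $\Le$ that vanish at $x$.

Let $\cV^0$ be the common kernel of the differentials of the $\lambda_i$, the $v_i$, and all their iterated derivatives along the frame. By analyticity it is a parallel distribution, and it is involutive. Let $\cG\subset\cV^0$ be the subbundle annihilated by $\Li$.

The parallel sections of $\cG$ are exactly the elements of $\Lg$. Indeed, such a section $\kappa$ commutes with an orthonormal frame, so it is a Killing field, and $e_i(\kappa V)=\kappa v_i=0$. Conversely, each $\kappa\in\Lg$ preserves $dV$, hence also $V''$, $e_i$, $\lambda_i$ and $v_i$. As $V''$ is invertible, $\Lg$ contains no nonzero translation. So $\Lg$ embeds in $\so(n)$, and all its subalgebras are reductive.

Put
\[
\Xi(x,p)=\{\xi\in\cV^0_x:\ \ip{p}{A\xi}=0\text{ for all }A\in\Li_x\}.
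\]
By Lemma~\ref{lem:reduce}, a conservation law commutes with the functions defining $\cV^0$, and with $\sum Z^ip_i$ for every $Z\in\Le$. Since it commutes with each $p_i$, this means that
\begin{equation}\label{eq:Xi}
F_p(t,x,p)\in\Xi(x,p).
\end{equation}
Call $p$ \emph{generic} at $x$ if $\Xi(x,p)$ has minimal dimension. Let $\cV'_x$ be the span of the spaces $\Xi(x,p)$ for generic $p$. By continuity, any dense set of generic $p$ gives the same span. The distribution $\cV'$ is parallel. So is the involutive distribution $\cV$ spanned by its sections and their iterated brackets. We have
\[
\cG\subset\cV'\subset\cV\subset\cV^0 .
\]
Henceforth $\Li$ denotes the holonomy algebra restricted to $\cV$. An analytic function is called \emph{basic} if it is constant along $\cV$. Basic functions include the $\lambda_i$ and $v_i$, and they are stable under $\Le$.

The second assertion of the next lemma is a version of Cartan's identity for isoparametric hypersurfaces \cite{cartan}.

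\begin{lemma}\label{lem:gamma}
There is an analytic map $\gamma:B\to\Lambda^3\R^n$ such that the following functions are basic:
\[
\text{\rm(a)}\quad c_{ij}^k-\lambda_{ij}^2\gamma_{ijk},\qquad\qquad
\text{\rm(b)}\quad \sum_m\lambda_{im}\lambda_{jm}\gamma_{ijm}^2 .
\]
\end{lemma}

\begin{proof}
Let $\Gamma_{ijk}=\ip{\nabla_{e_i}e_j}{e_k}$, with the Euclidean connection. Differentiating $V''e_j=\lambda_je_j$ gives
\[
V'''(e_i,e_j,e_k)=\delta_{jk}\,e_i\lambda_j+\lambda_{jk}\Gamma_{ijk}.
\]
The left side is symmetric in $i,j,k$. So every $\Gamma_{ijk}$ with a repeated index is basic.

Put $\gamma_{ijk}=V'''(e_i,e_j,e_k)/(\lambda_{ij}\lambda_{ik}\lambda_{jk})$ for distinct indices, and $\gamma_{ijk}=0$ otherwise. Then $\gamma$ is alternating, and $\Gamma_{ijk}\equiv\lambda_{ij}\lambda_{ik}\gamma_{ijk}$ modulo basic functions. Now (a) follows from $c_{ij}^k=\Gamma_{ijk}-\Gamma_{jik}$. For $i\ne j$, the Euclidean sectional curvature of the plane of $e_i,e_j$ vanishes. Modulo basic functions this reads
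\[
0\equiv\sum_m\bigl(\Gamma_{ijm}\Gamma_{jim}-c_{ij}^m\Gamma_{mji}\bigr)
\equiv2\lambda_{ij}^2\sum_m\lambda_{im}\lambda_{jm}\gamma_{ijm}^2 ,
\]
which is (b).
\end{proof}

Let $\omega$ be the restriction of $d\gamma$ to $\cV$; we regard its values as trivectors. By (a), the curvature operators on $\cV$ have the same span as the operators $\xi\mapsto\omega(\xi)(a,b,\cdot)$, where $a$ and $b$ are covectors. Consequently, for subbundles $\mathcal N,\mathcal N_0$ of $\cV$,
\begin{equation}\label{eq:support}
\Li\,\mathcal N\subset\mathcal N_0\quad\Longrightarrow\quad\omega(\mathcal N)\subset\Lambda^3\mathcal N_0 .
\end{equation}

For $\phi\in\Lambda^3\R^n$ put $c_\phi(e_i\wedge e_j)=\lambda_{ij}^2\sum_k\phi_{ijk}e_k$. The derivative of $c$ along $\xi\in\cV$ is then $c_{\omega(\xi)}$. For subspaces $N_0\subset N\subset\R^n$ we have
\begin{equation}\label{eq:positive}
\phi\in\Lambda^3N,\quad c_\phi(\Lambda^2N)\subset N_0\quad\Longrightarrow\quad\phi\in\Lambda^3N_0 .
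\end{equation}
Indeed, let $w\perp N_0$ and $\alpha=\phi(w,\cdot,\cdot)\in\Lambda^2N$. Then $0=\ip{w}{c_\phi(\alpha)}=\sum_{i<j}\lambda_{ij}^2\alpha_{ij}^2$, so $\alpha=0$.

\begin{lemma}\label{lem:compact}
Let $L$ be a leaf of $\cV$, and let $\Lh$ consist of the restrictions to $L$ of the fields in $\Le$ tangent to $L$. Then $\dim\Lh<\infty$. Moreover, there is a finite-dimensional Euclidean space $\cR$ of analytic functions on $L$, whose differentials have common kernel $\cG$, and on which $\Lh$ acts by skew-symmetric operators.
\end{lemma}

\begin{proof}
\emph{Step 1: finite dimension.} The restriction to $L$ of any $Z\in\Le$ solves the linear system $dZ\in\Li$. A complex covector $\alpha$ is characteristic for this system if $\alpha\otimes w\in\Li_\C$ for some $w\ne0$. Then $\alpha(\xi)\ip pw=0$ for all generic $p$ and all $\xi\in\Xi(x,p)$, so $\alpha$ annihilates $\cV'$. The same holds at nearby complex points, because $\Li$ and $\cV'$ are constant in an analytic frame obtained by radial parallel transport. By Theorem~\ref{thm:finite}, the space $\Le|_L$ is finite-dimensional.

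Let $\cR$ be the span of the functions $\det(Z_1,\dots,Z_n)|_L$ with $Z_j\in\Le$. It is finite-dimensional. It contains the constants and all components $Z^i|_L$, hence also the $\gamma_{ijk}|_L$. The common kernel of its differentials is that of the $dZ$, namely $\cG$. The function $\operatorname{div}e_i=-\sum_jc_{ij}^j$ is basic, and so $\operatorname{div}Y$ is basic for every $Y\in\Le$. The formula
\[
Y\det(Z_1,\dots,Z_n)=\sum_j\det(Z_1,\dots,[Y,Z_j],\dots,Z_n)+(\operatorname{div}Y)\det(Z_1,\dots,Z_n)
\]
now shows that $\Lh$ preserves $\cR$.

\emph{Step 2: generators.} The distribution $\cV^\perp$ is spanned by gradients of basic functions, and these have basic components. So $\cV$ also has a frame $a_1,\dots,a_d$ with basic components. Let $\cP$ be the smallest algebra that contains the basic functions and the $\gamma_{ijk}$ and is stable under the $a_\nu$. We claim that $\cP$ is stable under every $e_m$.

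Since $[e_m,a_\nu]$ is a $\cP$-linear combination of $a_1,\dots,a_d$, it suffices to show that $e_m\gamma_{ijk}\in\cP$. By \eqref{eq:support}, the part of $\gamma$ orthogonal to $\Lambda^3\cV$ is basic. By \eqref{eq:positive} with $N_0=0$, each $\gamma_{ijk}$ is therefore an affine function, with basic coefficients, of the components of the brackets $[a_\nu,a_{\nu'}]$. The Jacobi identity
\[
[e_m,[a_\nu,a_{\nu'}]]=[[e_m,a_\nu],a_{\nu'}]+[a_\nu,[e_m,a_{\nu'}]]
\]
shows that the $e_m$-derivatives of these components lie in $\cP$. This proves the claim.

It follows that every element of $\cR$ is a polynomial in elements of the $\Lh$-submodule generated by the $\gamma_{ijk}|_L$.

\emph{Step 3: boundedness.} Let $G\subset GL(\cR)$ be the connected Lie group generated by the action of $\Lh$. Fix $x\in L$, and for $f\in\cR$ put $\tilde f(g)=(gf)(x)$. For small $Y\in\Lh$ we have $\tilde f(e^Y)=f(\exp(Y)x)$. By analyticity, every polynomial identity among elements $f$ of $\cR$ also holds among the $\tilde f$ on all of $G$. As $\Lh$ is transitive, the map $f\mapsto\tilde f$ is injective.

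Summing Lemma~\ref{lem:gamma}(b) over $i<j$, we find that
\[
\sum_{i<j<k}(\lambda_{ij}^2+\lambda_{ik}^2+\lambda_{jk}^2)\gamma_{ijk}^2
\]
is constant on $L$. So the $\tilde\gamma_{ijk}$ are bounded. The $f$ with bounded $\tilde f$ form a submodule, and by Step~2 this submodule is all of $\cR$. Thus $\sup_G|\tilde f|$ is a $G$-invariant norm on $\cR$. Hence $G$ has compact closure and preserves an inner product.
\end{proof}

For an orthonormal basis $(f_\nu)$ of $\cR$, the form $\beta=\sum df_\nu^2$ on $L$ has kernel $\cG$ and is preserved by $\Lh$ and $\Lg$. In particular, $\Li$ acts on $\cV/\cG$ by skew-symmetric operators.

\begin{lemma}\label{lem:flat}
If $\xi\in\cV$ and $\Li\xi\subset\cG$, then $\xi\in\cG$.
\end{lemma}

\begin{proof}
The vectors $\xi\in\cV$ with $\Li\xi\subset\cG$ form a parallel distribution $\cV''$. The bracket induces a parallel tensor $\Lambda^2\cV''\to\cV/\cV''$. The algebra $\Li$ acts nilpotently on its source, and orthogonally without fixed vectors on its target. So the tensor vanishes and $\cV''$ is involutive. Let $L''$ be a leaf of $\cV''$. The form $\beta$ induces a Riemannian metric on the local quotient $L''/\cG$.

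A field $Z\in\Le$ tangent to $L''$ commutes with $\Lg$ and projects to a Killing field of this quotient. If $Z$ vanishes at a point, the projection has zero $1$-jet there, and so it is zero. Let $\Ln$ be the Lie algebra of the restrictions $Z|_{L''}$ with zero projection; it is finite-dimensional. Let $N=\{a\in\R^n:e_a|_{L''}\in\Ln\}$. Considering $Z-e_{Z(x)}$, we see that the values of $\Ln$ at every $x\in L''$ form the same space $N$.

Let $a=\kappa(x)$ with $\kappa\in\Lg$, and let $B_a$ be the operator induced by $d\kappa_x$ on $\cV''/\cG$. The field $e_a-\kappa$ vanishes at $x$, so $-B_a$ is the linear part of the projection of $e_a$. Hence $B_a$ is skew-symmetric, and it vanishes only if $a\in N$.

For any $Z\in\Le$ we can write $dZ=\sum\theta_\nu\kappa_\nu$ on $L''$, with $\kappa_\nu\in\Lg$ and $1$-forms $\theta_\nu$. Reducing $d(dZ)=0$ modulo $\cG$ gives $B_{dZ(\xi)}\xi'=B_{dZ(\xi')}\xi$. The tensor $\beta(B_{dZ(\xi)}\xi',\xi'')$ is thus symmetric in its first two arguments and skew in its last two, so it vanishes. Therefore $\Li\,\cV''\subset N$, and \eqref{eq:support} gives $\omega(\cV'')\subset\Lambda^3N$ on $L''$.

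Components of fields in $\Le$ are constant along $\cG$. So evaluation at $x$ is a homomorphism of $\Ln$ onto $(N,c_x)$. Also $[\kappa,\kappa']=-c(\kappa,\kappa')$ for $\kappa,\kappa'\in\Lg$. Hence $(N,c_x)$ is isomorphic to a subalgebra of $\Lg$ and is reductive. The preimage of its centre is an ideal of $\Ln$ with semisimple (possibly zero) quotient, and $\Ln$ has only finitely many such ideals. Where the centre has minimal dimension, this ideal depends continuously on $x$. On some nonempty open subset of $L''$, therefore, the ideal and the centre $N_0\subset N$ do not depend on $x$.

On this subset every $Z\in\Ln$ is constant modulo $N_0$, because $Z-e_{Z(x)}$ belongs to the ideal. Taking $Z=[e_a,e_b]$ with $a,b\in N$, we get $c_{\omega(\xi)}(\Lambda^2N)\subset N_0$ for $\xi\in\cV''$. By \eqref{eq:positive}, $\omega(\xi)\in\Lambda^3N_0$. Since $c$ vanishes on $\Lambda^2N_0$ throughout the subset, a second use of \eqref{eq:positive} gives $\omega(\xi)=0$.

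By analyticity this holds on all of $L''$, and the leaf was arbitrary. So $\mathsf D$ is flat on $\cV''$, which means that $\cV''=\cG$.
\end{proof}

\begin{lemma}\label{lem:split}
There are parallel subbundles $\cW_1,\dots,\cW_s$ of $\cV$, each of rank at least $4$ and with a parallel metric, such that
\[
\cV'\subset\cG\oplus\cW_1\oplus\dots\oplus\cW_s .
\]
For each $j$ there is an ideal $\Lr_j\subset\Li$ that acts as $\so(\cW_j)$ on $\cW_j$ and annihilates a complement of $\cW_j$ in $\cV$. This complement contains $\cG$ and the other $\cW_i$.
\end{lemma}

\begin{proof}
We work at one point, with the dual action on $U=\cV^*$. Let $Y\subset U$ be the annihilator of $\cG$, so that $\Li U\subset Y$. By the last two lemmas, $Y$ is a direct sum of nontrivial irreducible orthogonal modules $Y_j$. Put
\[
\Lr_j=\{A\in\Li:\ AU\subset Y_j\}.
\]
This is an ideal, and it annihilates $Y_i$ for $i\ne j$.

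Each parallel translate $\theta$ of $\omega$ defines an alternating product $[a,b,d\,]=\theta(\cdot)(a,b,d)$ on $U$. By Theorem~\ref{thm:hol}, the operators $[a,b,\cdot\,]$ obtained from all such $\theta$ span $\Li$. If $y\in Y_j$, then $[y,a,b]=[a,b,y]\in Y_j$, so $[y,a,\cdot\,]\in\Lr_j$. As $Y_j$ is nontrivial, it follows that $\Lr_j\ne0$.

Suppose first that the ideal $\mathfrak t=\{A\in\Lr_j:AY_j=0\}$ is nonzero. It annihilates $Y$, so $A'Ap=[A',A]p$ for $A\in\mathfrak t$, $A'\in\Li$ and $p\in U$. Thus $\mathfrak tp$ is a submodule of $Y_j$, and it equals $Y_j$ for $p$ outside a proper subspace. By the definition of $\Xi$, the space $Y_j$ then annihilates $\cV'$.

Number the remaining indices $1,\dots,s$. For these, $\Lr_j$ acts faithfully on $Y_j$. Let $(A_\nu)$ be an orthonormal basis of $\Lr_j$ for the form $-\operatorname{tr}_{Y_j}(AA')$. The operator $\sum A_\nu^2$ commutes with $\Li$, maps $U$ into $Y_j$, and is invertible on $Y_j$. Its kernel is an invariant complement of $Y_j$ that contains all other $Y_i$. Let $\cW_j\cong Y_j^*$ be the annihilator of this kernel. Then $\cV=\cW_j\oplus\operatorname{Ann}Y_j$, and $\Lr_j$ annihilates the second summand. The common annihilator of the $Y_j$ with $j>s$ is $\cG\oplus\cW_1\oplus\dots\oplus\cW_s$, and it contains $\cV'$.

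As in \eqref{eq:support}, each $\theta$ maps $\cW_j$ into $\Lambda^3\cW_j$. So the restrictions of $\Li$ to $\cW_j$ are spanned by those of the operators $\theta(\cdot)(a,b,\cdot)$ with $a,b\in Y_j$, and these operators lie in $\Lr_j$. They are skew-symmetric on $\cW_j$. Hence $\theta|_{\cW_j}$ is a $4$-form, and it is nonzero for some $\theta$. A nonzero $4$-form has at least four linearly independent contractions with vectors. Theorem~\ref{thm:skew} now gives $\Lr_j|_{\cW_j}=\so(\cW_j)$.
\end{proof}

Fix one of these subbundles. Denote it by $\cW$, its rank by $k$, and its parallel metric by $\mathsf m$.

\begin{lemma}\label{lem:sphere}
The distribution $\cW$ is involutive and $k=7$. After multiplication by a constant, $\mathsf m$ has curvature $1$ on every leaf. The Euclidean metric on $\cW$ equals $r^2\mathsf m$, where $r$ is a positive function that is constant on leaves.
\end{lemma}

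\begin{proof}
\emph{Step 1: the leaves are spheres.} The bracket tensor $\Lambda^2\cW\to\cV/\cW$ is $\so(k)$-equivariant, with trivial action on the target. So it vanishes. Let $\Sigma$ be a leaf of $\cW$. The fields in $\Le$ tangent to $\Sigma$ induce a transitive algebra of Killing fields of $\mathsf m$ with isotropy $\so(k)$. Hence $\mathsf m$ has constant curvature, and this algebra is the full Killing algebra.

The algebra acts orthogonally on $\cR|_\Sigma$, which contains nonconstant functions because $\cW\cap\cG=0$. In a finite-dimensional orthogonal representation, $\so(k,1)$ acts trivially, and so do the translations of the Euclidean algebra. The curvature is therefore positive. The flows of the $e_i$ map leaves isometrically to leaves, so we may take the curvature to be $1$ on all of them.

Identify $\Sigma$ with an open subset of $S^k\subset\R^{k+1}$. Let $W\subset\R^n$ be the space of frame components of $\cW$ at a point $x\in\Sigma$. For $a\in W$ the field $e_a$ is tangent to $\Sigma$, and there it has the form $y\mapsto E_ay$ with $E_a\in\so(k+1)$. In particular, $\cW=W$ along all of $\Sigma$.

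\emph{Step 2: $k=7$.} For a basis $a_1,\dots,a_k$ of $W$ put $\delta(y)=\det(y,E_{a_1}y,\dots,E_{a_k}y)$. On $\Sigma$ we have $e_a\delta=\chi_a\delta$, where $\chi_a$ is the trace of $c(a,\cdot)$ on $W$. For $\xi\in\cW$ the operator $c_{\omega(\xi)}(a\wedge\cdot)$ maps $\R^n$ into $W$, since $\Li\,\cW\subset\cW$. Its diagonal entries in the frame are zero. So its trace on $W$ is zero, and $\chi_a$ is constant on $\Sigma$.

The identity $e_a\delta=\chi_a\delta$ extends analytically to $S^k$. Multiplying by $\delta$ and integrating gives $\chi_a=0$. So $\delta$ is a nonzero constant on $S^k$, and the fields $E_{a_i}y$ parallelize the sphere. Since $k\ge4$, Theorem~\ref{thm:spheres} gives $k=7$. It also follows that $\delta(y)$ is a multiple of $\ip yy^4$ on $\R^8$, and that $E_a$ is invertible for every real $a\ne0$.

\emph{Step 3: the $E_a$ satisfy the Clifford relations.} As $\mathsf D$ is not flat on $\cW$, the leaves on which $\gamma$ is not constant fill a dense set. By continuity it suffices to prove the last assertion of the lemma for such a leaf $\Sigma$.

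By \eqref{eq:support}, the function $\varphi=\gamma-\gamma(x)$ on $\Sigma$ takes values in $\Lambda^3W$. The field $[e_i,e_j]-\sum_mc_{ij}^m(x)e_m$ belongs to $\Le$ and vanishes at $x$, and its components on $\Sigma$ are $\lambda_{ij}^2\varphi_{ijm}$. Hence there is a linear map $\alpha\mapsto Z_\alpha$ from $\Lambda^2W^*$ to $\so(8)$ such that
\begin{equation}\label{eq:Z}
E_{\varphi(y)(\alpha)}\,y=Z_\alpha y .
\end{equation}
By Cramer's rule, $\varphi$ extends to a rational function of degree zero on $\C^8$. Write it as $\varphi_0(y)/\ip yy^d$, with $\varphi_0$ a polynomial not divisible by $\ip yy$. Then $d\ge1$, since $\varphi$ is not constant. On the cone $\ip yy=0$ we obtain $E_{\varphi_0(y)(\alpha)}y=0$ for all $\alpha$. The contractions of a nonzero trivector with $2$-forms span at least three dimensions. So the variety
\[
\{(a,y)\in\mathbb P(W_\C)\times\mathbb P^7:\ \ip yy=0,\ E_ay=0\}
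\]
has an irreducible component $X$ of dimension at least $6+2=8$.

For complex $a\ne0$, the kernel of $E_a$ meets its conjugate trivially, because $E_{\operatorname{Re}a}$ or $E_{\operatorname{Im}a}$ is invertible. Thus $\dim\ker E_a\le4$, and the fibres of $X\to\mathbb P(W_\C)$ have dimension at most $3$. The image is a proper subvariety of $\mathbb P^6$. It must therefore be a hypersurface $q(a)=0$, with $q$ irreducible, and all fibres have dimension $3$.

On this hypersurface $\ker E_a$ is four-dimensional and totally isotropic. So it equals its orthogonal space, which is the image of $E_a$. Hence $E_a^2=0$ there, and $q$ divides the entries of $E_a^2$. The polynomial $q$ has no nonzero real zeros, so it is not linear. We conclude that $E_a^2=-q(a)C$ for a constant matrix $C$. Taking traces, we may normalize $q$ to be real and positive definite.

The matrix $C$ is then real and symmetric, and it commutes with all $E_a$. An eigenspace of $C$ containing $y\ne0$ contains all $E_ay$, so it is $\R^8$. Thus we may assume that
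\[
E_a^2=-q(a)I,\qquad \mathsf m(e_a,e_a)=q(a).
\]

\emph{Step 4: $q$ is proportional to the Euclidean form on $W$.} Identify $W^*$ with $W$ by means of $q$; orthogonality in $W$ refers to $q$ in this step. For an orthonormal basis $(a_i)$, the matrices $E_{a_i}$ and $E_{a_i}E_{a_j}$, $i<j$, form a basis of $\so(8)$.

Let $a,b$ be orthonormal. The vector $\varphi(y)(a\wedge b)$ is orthogonal to $a$ and $b$. So by \eqref{eq:Z}, $Z_{a\wedge b}$ anticommutes with $E_a$ and $E_b$. Therefore
\[
Z_{a\wedge b}=\tau E_aE_b+E_w,\qquad w\perp a,b .
\]
The number $\tau$ does not depend on $a,b$, because an operator on $\Lambda^2W$ that has all decomposable elements as eigenvectors is a scalar. It is nonzero because $\varphi$ is not constant.

Hence $\varphi(y)(a\wedge b)=w+\tau\eta(y)$ for $y\in S^7$, where $\eta(y)$ is the unit vector in $\{a,b\}^\perp$ defined by $E_aE_by=E_{\eta(y)}y$. Every unit vector $\eta\perp a,b$ occurs. Indeed, $E_\eta E_aE_b$ is a symmetric involution that anticommutes with $E_{\eta'}$ for $\eta'\perp a,b,\eta$, so it has the eigenvalue $-1$.

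Choose seven of the coordinates $\eta_i$ of $\R^n$ that form a coordinate system on $W$, and let $i,j$ be two of their indices. We have shown that, as $y$ runs through $S^7$, the vector $(\gamma_{ijm})_m$ runs through a whole $q$-sphere in a translate of
\[
W_{ij}=\{\eta\in W:\ \eta_i=\eta_j=0\}.
\]
By Lemma~\ref{lem:gamma}(b) and analyticity, the quadratic form $\sum_m(\lambda_m-\lambda_i)(\lambda_m-\lambda_j)\eta_m^2$ is constant on this sphere. Adding its values at antipodal points shows that it is a multiple of $q$ on $W_{ij}$.

For three chosen indices, the three polynomials $(\lambda-\lambda_i)(\lambda-\lambda_j)$ have the constant $1$ in their span. So $\sum\eta_m^2$ is a multiple of $q$ on every coordinate $4$-plane of $W$. Any two coordinate axes lie in such a plane, so the two forms are proportional on $W$.
\end{proof}

\begin{lemma}\label{lem:hopf}
Let $K(x,p)$ be the squared length of the covector $p|_{\cW}$ with respect to $\mathsf m$. Then $K$ is a Hopf integral of $V$.
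\end{lemma}

\begin{proof}
Since $\mathsf m$ is parallel, $K$ commutes with all $p_i$, and so with $T=\frac12\sum p_i^2$. Thus $K=\ip{M(x)p}{p}$ is a Killing tensor of Euclidean space. The symmetric matrix $M(x)$ is therefore a polynomial of degree at most two in Cartesian coordinates \cite{thompson}. By Lemma~\ref{lem:sphere}, $M$ is $r^2$ times the orthogonal projection onto $\cW$. So $r^2=\frac17\operatorname{tr}M$ is also such a polynomial.

Let $f$ be constant along $\cW$. Then $K$ commutes with $f$, and hence with $\{f,T\}=\ip p{\nabla f}$. So the flow of $\nabla f$ preserves $\cW$ and $\mathsf m$. This gives
\[
f''(\xi,\xi)=r^{-1}\ip{\nabla f}{\nabla r}\,|\xi|^2,\qquad\xi\in\cW .
\]
The leaves are therefore totally umbilic, with mean curvature vector $-\nabla r/r$. Their curvature is $r^{-2}$, so the Gauss equation gives $|\nabla r|=1$.

Write $r^2=\ip{Ax}x+2\ip bx+b_0$ with $A$ symmetric. The identity $|\nabla r^2|^2=4r^2$ gives $A^2=A$, $Ab=b$ and $b_0=|b|^2$. Hence $r=|z|$, where $z\in\R^m$ consists of $m$ coordinates of a Cartesian system. Each leaf is an open part of a round sphere with centre $x-r\nabla r$. So the other coordinates are constant on it, and it lies in a great $7$-sphere of a sphere $|z|=\text{const}$.

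The polynomial identity $M^2=|z|^2M$ gives $\|M\|\le|z|^2$ on all of $\R^n$. So $M$ is a quadratic form in $z$ alone. On the whole sphere $S^{m-1}$ it is a projection of rank $7$. By analytic continuation, its image is an involutive and totally geodesic distribution there, which fibres $S^{m-1}$ by great $7$-spheres. Since $K$ is a Killing tensor, a great circle that is orthogonal to one fibre is orthogonal to every fibre it meets. Thus the fibration is Riemannian.

The $1$-form $dV|_{\cV}$ is parallel, because the Lie derivative of $dV$ along $e_i$ is $dv_i$. It therefore vanishes on $\cW=\Li\,\cW$. If $m=8$, then $V$ locally depends on $z$ only through $|z|$. In that case $V''$ has an eigenvalue of multiplicity at least $7$, which is impossible on $B$. By Theorem~\ref{thm:spheres}, $m=16$ and the fibration is the octonionic Hopf fibration. Finally, the identity $M\nabla V=0$ extends from $B$ to $D$ by analyticity.
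\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:hopf} gives Hopf integrals $K_1,\dots,K_s$, one for each $\cW_j$. We first show that there are no others.

Let $K$ be any Hopf integral. By Theorem~\ref{thm:direct}, Lemma~\ref{lem:reduce} and \eqref{eq:Xi}, the tangent spaces to its fibres form a parallel subbundle of $\cV'$ of rank $7$. The $\cW_j$ are pairwise nonisomorphic irreducible $\Li$-modules of dimension $7$. So this subbundle either equals some $\cW_j$ or lies in $\cG$. In the second case it would be spanned by Killing fields tangent to the Hopf fibres, and these are all zero. Hence $K=K_j$. In particular, the list $K_1,\dots,K_s$ does not depend on $B$.

Let $p$ be generic at $x\in B$, with $p|_{\cW_j}\ne0$ for all $j$. Such pairs $(x,p)$ form an open dense subset of $B\times\R^n$. Let $\mathcal U$ be the union of these subsets over all choices of $B$.

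Write $\xi\in\Xi(x,p)$ as $\xi_0+\xi_1+\dots+\xi_s$ according to Lemma~\ref{lem:split}. The condition $\ip p{\Lr_j\xi}=0$ says that $p$ annihilates $\so(\cW_j)\xi_j$. So $\xi_j$ is a multiple of $\partial_pK_j$. By \eqref{eq:Xi}, for any conservation law $F$ the vector $F_p$ is thus a linear combination of the vectors $\partial_pJ_i$ and $\partial_pK_j$. These vectors are linearly independent.

For a function that commutes with all $p_i$, the $x$-gradient is a fixed linear function of the $p$-gradient at each point. So, for fixed $t$, the differential of $F$ lies in the span of the $dJ_i$ and $dK_j$. Locally we can therefore write $F=\Psi(t,J_1,\dots,J_l,K_1,\dots,K_s)$ with $\Psi\in C^1$. The operator $\partial_t+\{\cdot,H\}$ annihilates $F$, the $J_i$ and the $K_j$. Hence $\Psi$ does not depend on $t$.
\end{proof}

The next example shows that the bound $n\le15$ is sharp.

\begin{example}\label{ex:sharp}
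For $n\ge16$ write $x=(z,y)\in\R^{16}\times\R^{n-16}$, and let
\begin{equation}\label{eq:example}
-V=b_0|z|^2+\ip\ell{\pi(z)}+\ip{A\pi(z)}{\pi(z)}+\sum_{i\ge1}b_iy_i^2 ,
\end{equation}
where $\ell\in\R^9$ and $A$ is a symmetric $9\times9$ matrix. Each such $V$ has a Hopf integral.

We check that $(S)$ holds for an open dense set of parameters. It suffices to find one such choice. At $z=(1,1)\in\mathbb O^2$, suitable parameters make the Hessian in $z$ equal to $P_0+Q$, where $Q$ is any symmetric operator with image in the span of the $P_iz$. This span has the basis $(1,0)$, $(0,1)$ and $(o_i,-o_i)$, $2\le i\le8$. Take $Q$ diagonal in this basis. On the plane of $(o_i,o_i)$ and $(o_i,-o_i)$, the characteristic polynomial of $P_0+Q$ is $\lambda^2-Q_i\lambda-1$. Distinct $Q_i$ give fourteen distinct nonzero eigenvalues, and the remaining eigenvalues can be chosen freely.

We can therefore satisfy $(S)$ together with the following conditions: $A$ is close to the identity, $\ell$ is a cyclic vector of $A$, and the numbers $b_0\pm|\ell|,b_1,b_2,\dots$ are positive and distinct. The integrand of \eqref{problem} is then a strictly convex quartic polynomial.

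An isometry that preserves $dV$ fixes the unique critical point $0$. So it is linear and preserves the quadratic and quartic parts of $V$. Hence it preserves $|z|^2$, each $y_i^2$, $\ip\ell\pi$ and $\ip{A\pi}\pi$. From
\[
\bigl\langle\nabla\ip\ell\pi,\nabla\ip{A\pi}\pi\bigr\rangle=8|z|^2\ip{A\ell}\pi
\]
and induction, it preserves all $\ip{A^j\ell}\pi$, and so it preserves $\pi$. It therefore commutes with every $P_i$ and acts on $z$ as $\pm I$. Thus $\Lg=0$, although the problem has a nonconstant conservation law.
\end{example}

\begin{remark}
Suppose that the state has further variables $y$, with momenta $p_y$, on which $V$ does not depend, and that $(S)$ holds in the variables $x$. Lemma~\ref{lem:reduce} remains valid, since $|p_y|^2$ commutes with $T$ and $V$. The same proof then shows that the laws are, near generic points, the functions of $J_i$, $K_j$, $p_y$ and $y-tp_y$. The last integral is that of \cite[Example~3.5]{MS}.
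\end{remark}

\begin{remark}
The converse used only two-point time scales with short gaps. So, under $(S)$, Theorem~\ref{thm:main} also describes the functions that the symplectic Euler method preserves exactly for all small step sizes.
\end{remark}

\begin{remark}
Hypothesis $(S)$ cannot simply be omitted. Following the Clifford construction of \cite{radeschi}, take seventeen anticommuting symmetric involutions $P_i$ of $\R^{256}$, and define $\pi$ and $V$ as in Example~\ref{ex:sharp}, without the variables $y$. As before, the only isometries preserving $dV$ are $\pm I$. So $\Lg=0$. There is no Hopf integral either, since it would make $V$ invariant under a change of sign of sixteen coordinates.

The functions $\ip{Qz}z$, $\ip{Qz}p$, $\ip{Qp}p$ with $Q\in\{I,P_0,\dots,P_{16}\}$, together with the $\ip{P_iP_jz}p$, span a Poisson Lie algebra of dimension at most $190$. By the Frobenius theorem, near a generic point at least $322$ independent functions commute with this algebra. They commute with $T$ and $V$, so they are conservation laws on a small domain. We do not classify the laws of potentials whose Hessian has a multiple eigenvalue everywhere.
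\end{remark}

\end{document}
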